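# Colouring a hidden uniform hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Fu and Shih learn a hidden $r$-uniform hypergraph with $n$ vertices and $m$ edges by first finding a strong colouring, in which no edge repeats a colour. We ask how many edge-detecting queries the colouring alone requires, and show that for fixed $r$ it is cheaper than learning. With randomness, a strong colouring with $O(\sqrt m)$ colours takes $\Theta(m^{1-1/r})$ expected queries, provided that $m$ and $n/m$ are large. Deterministically, given $m$, it takes $O(m\log n/\log m+m^{5/2})$ queries, which is optimal when $m$ is large and $\log n\ge m^2$. For graphs, and for proper colourings of hypergraphs, the deterministic complexity with $\sqrt{2m}+1$ colours is $(1+o(1))\,m\log n/\log m$ whenever $m\to\infty$ and $\log n/\log m\to\infty$.

## 1. Introduction

Let $G$ be an unknown hypergraph on $[n]=\{1,\dots,n\}$. An *edge-detecting query* names a set $S\subseteq[n]$ and receives the answer

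$$Q(S)=1\text{ if $S$ contains an edge of $G$,}\qquad Q(S)=0\text{ otherwise.}$$

We call $S$ *positive* in the first case and *negative* in the second. The model comes from DNA physical mapping [11] and group testing for complexes [15], where vertices are substances and edges are combinations that react.

The usual goal is to learn $G$. Let $\mathcal G(n,m)$ be the class of $r$-uniform hypergraphs on $[n]$ with at most $m$ edges, where $r\ge2$ is fixed. By counting, learning this class takes at least $(1-o(1))\,rm\log n$ queries when $\log n/\log m\to\infty$, even with randomness [1]. Angluin and Chen gave a deterministic algorithm with $O(m\log n)$ queries for graphs [4], and a randomized one with $O(m\operatorname{polylog}n)$ queries for fixed $r$ [3]. Chang, Fu and Shih [6] gave a deterministic algorithm with $mr\log n+(6e)^rm^{(r+1)/2}$ queries.

Step 1 of the algorithm in [6] divides $[n]$ into at most $r\sqrt{2m}$ parts so that no edge has two vertices in one part. It identifies edges one at a time and is shown to use at most $mr\log n+O(m^{r/2})$ queries. Algorithms that count or list the edges of a graph also begin with a colouring [2, 5], for which they allow $O(m\log n)$ queries. Yet a colouring can be useful in itself, for example to store reactive substances in few containers. The counting bound does not apply to it, because one colouring serves many hypergraphs. Is colouring easier than learning?

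For $0\le s<r$, call a partition of $[n]$ *$s$-proper* if every edge meets more than $s$ classes. The case $s=1$ is a *proper* colouring and the case $s=r-1$ is a *strong* colouring. For graphs the two coincide. In this paper we prove the following.

* A randomized algorithm finds an $s$-proper colouring with $O(m^{1/(r-s+1)})$ classes in $O(m^{s/r})$ expected queries, for $1\le s<r$ and every $n$. Both bounds are optimal when $m$ and $n/m$ are large (Theorems 2.2 and 3.2).
* A deterministic algorithm finds a proper colouring with at most $\sqrt{2m}+1$ classes in $(1+o(1))\,m\log n/\log m+O(m)$ queries as $m\to\infty$. The leading constant is optimal when $\log n/\log m\to\infty$ (Theorems 2.1 and 3.6).
* A deterministic algorithm finds a strong colouring with at most $r\sqrt m$ classes in $O(m\log n/\log m+m^{5/2})$ queries. This is optimal up to a constant factor when $m$ is large and $\log n\ge m^2$ (Theorems 2.1 and 3.9).

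We know of no earlier deterministic colouring algorithm that beats the order $m\log n$, and of no earlier lower bounds for these problems. For graphs, a randomized bound of $O(\sqrt m\log n)$ follows from the random partitions of Beame et al. [5]. Related estimation problems are treated in [7, 9].

Several of our tools are borrowed. Greedy merging of independent sets appears in [5], the reweighting argument follows Clarkson [8], and frequent vertices are treated separately in [1]. The design in Lemma 3.5 is a variant of the superimposed codes of Kautz and Singleton [13].

Throughout, $m\ge2$, $\log$ has base 2, and implied constants depend only on $r$. Deterministic algorithms are given $m$. We count queries only and make no claim about running time.

## 2. Lower bounds

We begin with an adversary who builds $m$ edges simultaneously.

**Theorem 2.1.** *Let $1\le s<r$ and $n\ge rk$. A deterministic algorithm that finds an $s$-proper colouring with at most $k$ classes for every $G\in\mathcal G(n,m)$ makes, in the worst case, at least*

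$$\frac{sm\log(n/(rk))}{\log(4m)}-m$$

*queries.*

*Proof.* Put $\Lambda=m\binom{rk}{s}$ and note that $\binom ns/\Lambda\ge (n/(rk))^s/m$. If $\binom ns\le\Lambda$, the claimed bound is negative, so assume otherwise.

The adversary keeps families $\mathcal F_1,\dots,\mathcal F_m$, each initially consisting of all $s$-subsets of $[n]$. A family is *open* while it has more than $\Lambda$ members. When a family closes, the adversary fixes an edge for it as described below. A query $S$ is answered by the first applicable rule.

1. If $S$ contains a fixed edge, answer 1.
2. If some open family has at least a fraction $1/m$ of its members inside $S$, answer 1. Charge $S$ to one such family and delete from it the members not inside $S$.
3. Otherwise answer 0, and delete from every open family the members inside $S$.

A query leaves each family at least a fraction $1/m$ of its members. Hence a family that is open or has just closed has more than $\binom{rk}s$ members, and its union $W_i$ has more than $rk$ vertices. Call an $r$-set $e$ *suitable* for $i$ if $T\subseteq e\subseteq W_i$ for some $T\in\mathcal F_i$. A suitable set lies in every query charged to $\mathcal F_i$ and in no query answered 0 so far. When $\mathcal F_i$ closes, the adversary fixes a suitable set as an edge. By Rule 1, no later query containing this edge is answered 0.

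Suppose that the algorithm stops while $\mathcal F_i$ is open. Some colour class has more than $r$ vertices in $W_i$. Take $T\in\mathcal F_i$ containing one of them, and add $r-s$ more of them. The result is a suitable set that meets at most $s$ classes. Fix it as an edge, and fix any suitable set for each other open family. The resulting hypergraph lies in $\mathcal G(n,m)$ and agrees with all answers, so the output is wrong.

Thus all families close. If $q$ queries were made, some family was charged at most $q/m$ times. Therefore

$$\Lambda\ \ge\ \binom ns m^{-q/m}(1-1/m)^q\ \ge\ \binom ns(4m)^{-q/m}.$$

It follows that $(4m)^{q/m}\ge (n/(rk))^s/m$, which gives the bound. □

A uniformly random colouring with $k$ colours is $s$-proper with probability at least $1-s^rmk^{s-r}$. So no queries are needed once $k$ is a large multiple of $m^{1/(r-s)}$. The next bound holds up to this threshold.

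**Theorem 2.2.** *Let $1\le s<r$. There is $c=c(r)>0$ with the following property. Suppose that $n\ge m/c$ and $1\le k\le cm^{1/(r-s)}$. A randomized algorithm that, for every $G\in\mathcal G(n,m)$, finds an $s$-proper colouring with at most $k$ classes with probability at least $2/3$ must make $\Omega(m^{s/r})$ queries.*

*Proof.* Let the algorithm make at most $q$ queries. The hypothesis forces $m\ge1/c$, so for small $c$ we may assume that $1\le q\le m$. Make each $r$-set an edge independently with probability $\rho=r!\,m/(20n^r)$. There are at most $m$ edges with probability at least $19/20$. Hence some deterministic decision tree of depth at most $q$, whose outputs have at most $k$ classes, succeeds with probability greater than $0.6$.

For a leaf, let $\mathcal C$ be the family of $r$-sets inside its negative queries. Let $\mathcal B$ be the family of the other $r$-sets that meet at most $s$ classes of its output. The leaf is reached with probability at most $e^{-\rho|\mathcal C|}$. So the leaves with $\rho|\mathcal C|>q+2$ have total probability at most $2^qe^{-q-2}\le e^{-2}$.

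Given that $\mathcal C$ contains no edge, reaching the leaf is an increasing event in the remaining independent variables. Increasing and decreasing events are negatively correlated by Harris's inequality [12]. Thus, given that the leaf is reached, its output is correct with probability at most $e^{-\rho|\mathcal B|}$. Since $e^{-2}+e^{-1}<0.6$, some leaf satisfies

$$\rho|\mathcal C|\le q+2\quad\text{and}\quad\rho|\mathcal B|\le1 .$$

Fix this leaf. There are at least $7n^s/8$ ordered $s$-tuples of distinct vertices. Discard those whose first vertex lies in a class of size less than $n/(8k)$; they number at most $n^s/8$. Discard also those inside a negative query of size at most $n(4q)^{-1/s}$; they number at most $n^s/4$. At least $n^s/2$ tuples remain. For small $c$, both size thresholds are at least $2r$.

Suppose that half of the remaining tuples lie in no negative query. Extend each by $r-s$ further vertices from the class of its first vertex. This produces members of $\mathcal B$, each at most $r!$ times. Hence $\rho|\mathcal B|\ge\frac m{80}(16k)^{s-r}$, which exceeds 1 for small $c$, a contradiction.

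So half of them lie in negative queries of size greater than $n(4q)^{-1/s}$. Extending each inside such a query gives

$$q+2\ \ge\ \rho|\mathcal C|\ \ge\ \frac m{80}\left(2(4q)^{1/s}\right)^{s-r}.$$

Therefore $q^{r/s}=\Omega(m)$. □

By Markov's inequality, the same bound holds for the expected cost of an algorithm that never errs.

## 3. Colouring an $r$-uniform hypergraph

### 3.1. A randomized algorithm

We describe the algorithm for a hypergraph on $N$ vertices with at most $m$ edges, each of size at least $t$, where $1\le s\le t\le r$. This generality will be needed later.

**Algorithm 1** RANDOM-SPLITTING

1. Number the vertices $1,\dots,N$ in a uniformly random order. For $0\le j\le L=\lceil\log N\rceil$, a *level-$j$ cell* is a nonempty residue class modulo $2^j$. A *level-$j$ group* is a union of between 1 and $s$ level-$j$ cells.
2. Query the whole vertex set.
3. For $j=0,\dots,L-1$, query every level-$(j+1)$ group whose cells are contained in those of a positive level-$j$ group.

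By induction, every positive group is queried. Let $y_j$ be the number of positive groups at level $j$. The algorithm makes at most $1+4^s\sum_jy_j$ queries.

**Lemma 3.1.** *We have $\mathbb E\,y_j=O(\min\{2^{js},\,m2^{j(s-t)}\})$. Moreover, every negative set of at most $s$ vertices lies in a negative query.*

*Proof.* There are at most $2^{js}$ groups at level $j$. Each is a uniformly random set of a fixed size, and this size is at most $3sN/2^j$. So a group contains a given edge with probability $O(2^{-jt})$, which proves the first claim.

Let $X$ be a negative set with $1\le|X|\le s$. For each $j$, consider the union of the level-$j$ cells that meet $X$. At level $L$ this group is $X$ itself. The first negative group in the sequence is queried. □

**Theorem 3.2.** *Let $1\le s<r$. There is a randomized algorithm that always finds an $s$-proper colouring of $G\in\mathcal G(n,m)$. Its expected number of queries is $O(m^{s/r})$, and its expected number of classes is $O(m^{1/(r-s+1)})$.*

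*Proof.* Run Algorithm 1 with $t=r$. Summing the bounds of Lemma 3.1 gives two geometric series that meet at $2^j=m^{1/r}$, so the expected cost is $O(m^{s/r})$.

Call a cell *split* if it belongs to a positive group of its level. The cells form a binary tree. The parent of a split cell is split, and no cell of level $L$ is split because $s<r$. Output the cells that are not split but all of whose ancestors are. They partition $[n]$.

Suppose that an edge lies in at most $s$ output cells, and let $C$ be one of them with smallest level $j$. Replacing each of these cells by its ancestor at level $j$ gives a positive group containing $C$. Then $C$ is split, a contradiction.

The number of classes exceeds the number of split cells by at most one. At level $j$ at most $\min\{2^j,sy_j\}$ cells are split. The expectations sum to $O(m^{1/(r-s+1)})$. □

The algorithm does not need $m$. If $m$ is known, an expected constant number of repetitions guarantees the bound on the classes.

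That bound has the right order. Fix a set $A$ of $s-1$ vertices and a disjoint set $V$ of $\Theta(m^{1/(r-s+1)})$ vertices. Take as edges all sets $A\cup X$ with $X\subseteq V$ and $|X|=r-s+1$. In an $s$-proper colouring, each class has at most $r-s$ vertices of $V$.

We record two consequences of Lemma 3.1. For a family $F$, call a set *$F$-free* if it contains no member of $F$.

**Lemma 3.3.** *Let $F$ be a family of at most $m$ subsets of an $N$-set, each of size at least $t$, where $1\le t\le r$.*

*(a) There are $O(m^{1-1/t})$ $F$-free sets such that every $(t-1)$-set lies in one of them.*

*(b) There are $O(m\log 2N)$ $F$-free sets such that every $t$-set not in $F$ lies in one of them.*

*Proof.* Run Algorithm 1 on $F$ with $s=t-1$ for (a) and with $s=t$ for (b). Take the negative queries of a run whose cost is at most the expectation. For (a) with $t=1$, take the empty set. □

**Lemma 3.4.** *Suppose that a hidden hypergraph on $N$ vertices has at most $m$ edges, with sizes between $t\ge1$ and $r$. Its edges of size $t$ can be found deterministically with $O(m^2\log 2N)$ queries.*

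*Proof.* Keep a list $F$ of known edges and query the sets of Lemma 3.3(b). If all are negative, $F$ contains every edge of size $t$. Otherwise, binary search finds an edge inside a positive one with $r\lceil\log N\rceil$ queries [3, Lemma 3]. This edge is new. Add it to $F$ and repeat. There are at most $m+1$ rounds. □

### 3.2. Deterministic proper colouring

The idea is to ask many sparse queries, no two vertices appearing together too often. Some queries must then be negative, and these already cover almost all vertices. We never ask which edges caused the positive answers.

Let $m$ be large and $n>m$. Put

$$\ell=\ln m,\qquad \theta=\frac m{200\ell^4},\qquad j=\left\lceil\frac{\ln n}{\ln\theta}\right\rceil,\qquad d=\left\lceil\frac{mj}{\ell}\right\rceil,\qquad q=mj+d .$$

Then $\ln n/\ell\le j\le3\ln n/\ell$ and $q\le2mj$.

**Lemma 3.5.** *There are sets $S_1,\dots,S_q\subseteq[n]$ such that*

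*(i) any two vertices lie together in at most $j$ of the sets;*

*(ii) any $d$ of the sets cover all but fewer than $m$ vertices.*

*Proof.* Take $2n$ points, and put each point in each set independently with probability $p=6\ell^2/m$. A given pair violates (i) with probability at most

$$\binom q{j+1}p^{2(j+1)}\le(2emp^2)^{j+1}\le\theta^{-j-1}\le\frac1{4n}.$$

So with probability at least $1/2$, at most $n$ pairs violate (i).

We have $pd\ge6\ln n$ and $2^q\le n^m$. Hence (ii) fails with probability at most $2^q(2n)^me^{-pdm}\le n^{-3m}$. Take an outcome with at most $n$ violating pairs in which (ii) holds. Delete a point of each violating pair and keep $n$ of the remaining points. □

**Theorem 3.6.** *For large $m$ and every $n$, a deterministic algorithm finds a proper colouring of $G\in\mathcal G(n,m)$ with $k$ classes, where $\binom k2\le m$, using*

$$\left(1+O\!\left(\frac{\log\log m}{\log m}\right)\right)\frac{m\log n}{\log m}+O(m)$$

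*queries.*

*Proof.* If $n>m$, query $S_1,\dots,S_q$. By (i), each edge lies in at most $j$ of them, so at least $d$ are negative. Choose $d$ negative sets. Colour each covered vertex by the first chosen set containing it, and give every other vertex its own colour. By (ii), this is a proper colouring with fewer than $d+m$ classes. If $n\le m$, start instead with singleton classes.

Next we merge classes. While some pair of classes is unmarked, query its union. Merge the pair if the union is negative, and mark the pair otherwise. A merged class inherits the marks of both its parts.

The colouring stays proper, so an edge lies in the union of at most one pair of classes. Each positive answer therefore puts a new edge inside a marked pair, where it remains. Thus there are at most $m$ positive answers. There are fewer negative answers than initial classes. At the end all $\binom k2$ pairs are marked and contain different edges, so $\binom k2\le m$.

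For $n\le m$ the cost is at most $2m$. For $n>m$ it is at most $q+d+2m=mj(1+2/\ell)+O(m)$. Since $\ln\theta=\ell-O(\log\ell)$, the bound follows. □

The proof uses only that edges have at least two vertices. For $k\le\sqrt{2m}+1$, Theorem 2.1 gives the lower bound $m\log n/\log(4m)-O(m)$.

### 3.3. Deterministic strong colouring

For $r\ge3$, a negative set may still contain two vertices of an edge, so the previous method does not give a strong colouring. We instead pass from an $(s-1)$-proper partition to an $s$-proper one, for $s=1,\dots,r-1$.

Fix $s$. A *box* is a tuple $(A_1,\dots,A_s)$ of disjoint vertex sets such that every edge inside $A=A_1\cup\dots\cup A_s$ meets every $A_i$. For example, any $s$ classes of an $(s-1)$-proper partition form a box. The saving of a factor $\log m$ comes from the following lemma.

**Lemma 3.7.** *There is a deterministic procedure that takes a box and an integer $z\ge z_0(r)$, and makes $O(z\log n/\log z)$ queries. It either gives up or returns a partition of $A$ into $O(z)$ sets such that every edge inside $A$ meets more than $s$ of them. It does not give up if $A$ contains at most $z$ edges.*

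*Proof.* Put

$$\lambda=z^{1/(2s)},\qquad T=z^{1-1/(2s+2)},\qquad L=\lceil\log(8sz)\rceil,\qquad t_j=T\,2^{j/(4s+4)} .$$

Then $\lambda T^{-1/s}=T/z$ and $t_L=O(z^{1-1/(4s+4)})$. Choose $z_0$ so that $t_L\le z$ and $\lambda\ge e^2$. Let $h$ be the least integer with $2^{hs}>T$.

We keep a partition of each $A_i$ into *items*, initially singletons. An $r$-subset of $A$ is *admissible* if it meets every $A_i$ and more than $s$ items. We maintain that all edges inside $A$ are admissible. Each $r$-set has a weight, initially 1, and $W$ denotes the total weight of the admissible sets. If the number $N$ of items is less than $48s^2z$, we return the items. Otherwise we make an attempt, as follows.

*An attempt.* Number the items $1,\dots,N$. A *level-$j$ cell* is now the union of the items of one $A_i$ whose numbers lie in one residue class modulo $2^j$. A *level-$j$ sub-box* is a union of $s$ such cells, one from each $A_i$. An edge lies in at most one sub-box of each level.

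An admissible set meets two items of the same $A_i$. Under a random numbering, their numbers agree modulo $2^h$ with probability at most $2^{-h}$. We can therefore choose the numbering so that the admissible sets lying in level-$h$ sub-boxes have total weight at most $2^{-h}W$.

Query $A$. Then find the positive sub-boxes of levels $1,2,\dots,L$ by querying the $2^s$ children of each positive sub-box. Let $y_j$ be their number at level $j$. At the first level with $y_j>t_j$, *abandon* the attempt, and multiply by $\lambda$ the weight of each admissible set lying in a level-$h$ sub-box. If there is no such level, the attempt *succeeds*. In that case, turn each nonempty level-$L$ cell that belongs to no positive level-$L$ sub-box into a single item.

*Successful attempts.* Suppose that an edge inside $A$ meets only $s$ of the new items. Then it lies in a level-$L$ sub-box, which is positive. The items in that sub-box did not change, so the edge was not admissible before, a contradiction. The new number of items is at most

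$$s2^L+sy_L\lceil N/2^L\rceil\le16s^2z+N/8+sz\le N/2 .$$

Hence at most $\log n$ attempts succeed. Each costs $O(t_L)$ queries, for a total of $O(z\log n/\log z)$.

*Abandoned attempts.* An attempt abandoned at level $j$ costs at most $1+2^s\sum_{i<j}t_i=O(y_j)$ queries, because the thresholds grow geometrically. Since $2^{js}\ge y_j>T$, we have $j\ge h$. So at least $y_j$ distinct edges have their weights multiplied by $\lambda$. Meanwhile $W$ grows by a factor of at most

$$1+\lambda2^{-h}\le e^{T/z}\le e^{y_j/z}.$$

Merging items cannot increase $W$.

Let $Y>0$ be the sum of these values $y_j$ over the attempts abandoned so far. If $A$ contains at most $z$ edges, one of them has weight at least $\lambda^{Y/z}$. Hence

$$\lambda^{Y/z}\le W\le n^re^{Y/z},$$

and so $Y=O(z\log n/\log z)$.

This bounds the total cost when $A$ contains at most $z$ edges. The procedure gives up if it reaches that bound without finishing. The correctness of a returned partition does not depend on the number of edges. □

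The lemma saves a factor $\log m$ only for boxes with $m^{\Omega(1)}$ edges. We obtain such boxes from sunflowers. A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *kernel*. The rest of each member is its *petal*. Any family of more than $s!(p-1)^s$ sets of size $s$ contains a sunflower with $p$ members [10].

Put $\varepsilon=1/(4r^2)$ and $b=\lceil m^\varepsilon\rceil$.

**Lemma 3.8.** *Let $m$ be large, and let $F$ be a family of at most $m$ sets with sizes between $s$ and $r$. Suppose that its members of size $s$ cover more than $m^{1-\varepsilon}$ points. Then $b$ members of size $s$ form a sunflower whose union contains no other member of $F$.*

*Proof.* Put $D=2rm^\varepsilon$. At most $m^{1-\varepsilon}/2$ points lie in more than $D$ members. So at least $m^{1-\varepsilon}/2$ points $v$ lie in at most $D$ members, including a member $T_v$ of size $s$.

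By Lemma 3.3(a), one $F$-free set $Z$ contains $T_v\setminus\{v\}$ for $\Omega(m^{1/s-\varepsilon})$ of these points. For them $T_v\setminus Z=\{v\}$, so the sets $T_v$ are distinct. They include a sunflower with

$$p=\Omega\!\left(m^{(1/s-\varepsilon)/s}\right)=\Omega(m^{3\varepsilon})$$

members, and each $v$ lies in the petal of $T_v$.

Let $f$ be any other member of $F$ inside the union of this sunflower. Since $f\not\subseteq Z$, it contains one of the points $v$. Since $|f|\ge s$ and $f\ne T_v$, it also meets the petal of some other member $T_u$. Choose one such pair for each $f$ and join $v$ to $u$.

The resulting graph has $p$ vertices and at most $pD$ edges. By Turán's theorem it has an independent set of size at least $p/(2D+1)$, which is at least $b$ for large $m$. Any $b$ points of that set give the required sunflower. □

For a partition $\mathcal P$, the *quotient* $G/\mathcal P$ has the classes as vertices. For each edge of $G$, it has as an edge the set of classes which that edge meets. A query to the quotient is a single query to $G$.

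Suppose that $\mathcal P$ is $(s-1)$-proper. Let $H$ be the family of edges of size $s$ in $G/\mathcal P$, that is, the positive $s$-sets of classes. Then $|H|\le m$, and $\mathcal P$ is $s$-proper exactly when $H$ is empty. Call a class *active* if it has at least two vertices and belongs to a member of $H$.

**Algorithm 2** COLOUR-$r$-UNIFORM-HYPERGRAPH

1. Let $\mathcal P=\{[n]\}$.
2. For $s=1,\dots,r-1$:
   * Find $H$ by Lemma 3.4.
   * While $H\neq\emptyset$, make a *tracking step* if at most $m^{1-\varepsilon}$ classes are active, and a *finishing step* otherwise. Update $H$ after each step.
3. Learn $G/\mathcal P$ by Lemma 3.4. Colour it strongly with the fewest colours, and give each vertex the colour of its class.

*Tracking step.* Put $a=\lceil\lceil\log n\rceil/m\rceil$. For each active class $C$, choose a member of $H$ containing $C$, and let $R$ be the union of its other classes. Start with $C'=C$ and repeat the following $a$ times, or until $|C'|=1$. Divide $C'$ into two nearly equal halves and query each half together with $R$. If one answer is positive, that half becomes $C'$. If both are negative, let $C'$ be either half and *break off*. When all active classes have been treated, replace each $C$ by $C'$ and $C\setminus C'$.

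*Finishing step.* Start with $F=H$. Choose a sunflower by Lemma 3.8, and query all sets of at most $r$ classes in its union. If this reveals a minimal positive set of classes that is not in $F$, add it to $F$ and choose again. Otherwise form a box from the sunflower. Each kernel class is one part. List the classes of each petal in any order, and let the $i$th classes of all petals together form another part. Apply Lemma 3.7 to this box with $z=b,2b,4b,\dots$ until a partition is returned. Intersect the classes inside the box with the returned sets.

For example, let $s=2$ and $b=3$. The sunflower $\{C,D_1\},\{C,D_2\},\{C,D_3\}$ gives the box $(C,\ D_1\cup D_2\cup D_3)$. Three disjoint pairs $\{C_i,D_i\}$ give the box $(C_1\cup C_2\cup C_3,\ D_1\cup D_2\cup D_3)$.

**Theorem 3.9.** *A deterministic algorithm finds a strong colouring of $G\in\mathcal G(n,m)$ with at most $r\sqrt m$ classes using*

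$$O\!\left(\frac{m\log n}{\log m}+m^{5/2}\right)$$

*queries.*

*Proof.* If $m$ is bounded in terms of $r$, learn $G$ by Lemma 3.4 and colour it optimally. Otherwise run Algorithm 2. Fix a stage $s$. Since $\mathcal P$ is $(s-1)$-proper, we have the following property.

> $(*)$ After a refinement, each member of the new $H$ consists of subsets of $s$ distinct old classes, and these classes form a member of the old $H$.

*Cost of tracking.* Let $X$ be the union of all edges, so $|X|\le rm$. The set $R$ is negative, so $C'$ always meets $X$. If the search breaks off, some edge meets both halves, and then $C\setminus C'$ meets $X$ too.

If $C\setminus C'$ meets $X$ for some $C$, the number of classes meeting $X$ increases. This happens in at most $rm$ steps.

In any other tracking step, no search breaks off and no set $C\setminus C'$ is active. By $(*)$, every active class after the step has just been halved $a$ times. Let $\mu$ be the maximum of $\lceil\log|C|\rceil$ over the active classes, or 0 if there are none. Such a step lowers $\mu$ by at least $a$, or to 0. By $(*)$, no step raises $\mu$. Also $\mu\ge1$ while $H\ne\emptyset$, because $r>s$. Hence there are at most $m$ steps of this kind.

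Each tracking step costs at most $2am^{1-\varepsilon}$ queries. Together they cost $O(m^{1-\varepsilon}\log n+m^2)$.

*Cost of finishing.* The members of $F$ are edges of $G/\mathcal P$, so $|F|\le m$. The search for a sunflower thus has at most $m$ rounds of $O(b^r)$ queries. When it ends, the members of the sunflower are the only minimal positive sets of classes in its union. Every edge inside the union therefore meets all classes of some member. It follows that the parts do form a box.

Let $z^*$ be the number of edges inside this box. Then $z^*\ge b$, since different members of $H$ contain different edges. The doubling stops with $z\le2z^*$, and every value tried satisfies $\log z\ge\varepsilon\log m$. So the calls to Lemma 3.7 cost $O(z^*\log n/\log m)$ queries.

For each edge inside the box, charge an $s$-subset of it that has one vertex in each class of some member of the sunflower. Before the step, the union of the classes containing these $s$ vertices is positive. After the step it is negative, and it stays negative under refinement. So no $s$-subset of an edge is charged twice to that edge, and

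$$\sum z^*\le\binom rs m,$$

where the sum is over all finishing steps of the stage. In particular there are $O(m/b)$ finishing steps. Together they cost

$$O\!\left(\frac{m\log n}{\log m}+m^2b^{r-1}\right),$$

and $b^{r-1}=O(\sqrt m)$.

*The remaining queries.* A tracking step creates at most $m$ classes, and a finishing step creates $O(bz^*)$. So $\mathcal P$ always has $O(m^2)$ classes, and each use of Lemma 3.4 costs $O(m^2\log m)$ queries.

To update $H$, arrange the subclasses of each old class in a binary tree of depth $O(\log m)$. By $(*)$, it suffices to descend these trees inside each old member of $H$, querying the $2^s$ children of each positive sub-box. At each depth an edge lies in at most one sub-box, so at most $m$ sub-boxes are positive. An update thus costs $O(m\log m)$ queries, and there are $O(m)$ updates.

*The output.* After the last stage $\mathcal P$ is a strong colouring. So $G/\mathcal P$ is $r$-uniform, and Lemma 3.4 learns it completely. Any strong colouring of the quotient gives one of $G$. In an optimal one, every two colours appear together in some edge. Hence its number $k$ of colours satisfies $\binom k2\le\binom r2m$, and $k\le r\sqrt m$. □

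Since the final quotient is known, Theorem 3.2 can be applied to it without further queries. The same query bound therefore yields an $s$-proper colouring with $O(m^{1/(r-s+1)})$ classes for every $1\le s<r$.

## 4. Concluding remark

For fixed $r$, colouring a hidden hypergraph is strictly easier than learning it when $m$ and $n$ are large enough. Randomness removes the dependence on $n$ altogether. Without randomness the dependence remains, even if $n^{1-\delta}$ colours are allowed for a fixed $\delta>0$, and the saving over the counting bound for learning has order $\log m$.

Our deterministic result for strong colourings with $r\ge3$ leaves two gaps. First, the additive term $m^{5/2}$ means that the bounds are shown to match only for very large $n$. We do not know whether it can be replaced by $O(m)$, as it can for graphs. Second, Theorem 2.1 gives the leading constant $r-1$, while Theorem 3.9 gives an unspecified constant depending on $r$. It would be interesting to know whether $r-1$ is correct.
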